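# Stage Waiting Times under Dependent Right Censoring: Consistency, Rates and Weak Convergence on the Whole Half-Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inverse probability of censoring weighted (IPCW) estimators of stage waiting time distributions and cumulative incidence functions in progressive multi-stage models, with censoring described by Aalen's additive hazard model. Zhang, Qiu and Datta (2025) state that these estimators are consistent on compact intervals under a second moment condition on the weights. We show that, for a general additive model, consistency can fail even when the true weights are bounded. A leave-one-out modification, which leaves the estimators unchanged under stage-dependent censoring, gives uniform consistency on the whole half-line under positivity alone. No moment or rank condition is needed, and the number of covariates may be $o(n)$. Under stage-dependent censoring, we also prove a finite-sample bound and a functional central limit theorem on the whole half-line. The rate depends on the tail of the weights and on the amount of censoring in sparsely occupied stages. A minimax lower bound shows that both exponents are optimal.

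**Key Words:** Additive hazard model; Competing risk; Minimax rate; Multi-stage model; Right censoring; Waiting time distribution.

## 1 Introduction

A multi-stage model describes a disease history as a sequence of stages, and the time spent in one stage is often of direct clinical interest. For example, a breast cancer patient may move from surgery (stage 0) to local recurrence (stage 1), then to distant metastasis (stage 3), and finally to death (stage 5). Her waiting time in stage 3 starts at a random calendar time. Its censoring therefore depends on her earlier history, even when the censoring time is independent of the disease.

Wang and Wells (1998) and Lin et al. (1999) addressed this problem for censoring that is independent of the disease. Following Robins and Rotnitzky (1992), Satten et al. (2001) and Datta and Satten (2002) allowed dependent censoring by estimating weights from Aalen's additive model. Satten and Datta (2002) applied these weights to waiting times. Zhang, Qiu and Datta (2025), hereafter ZQD, used the resulting estimators to study quantities conditional on a prior stage visit. Their Theorem 1 asserts uniform consistency on $[0,t]$ when the probability $K_i$ of remaining uncensored is positive and $\sup_i\mathbb E[K_i^{-2}(t)]<\infty$.

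Two difficulties remain. First, the conditional estimators contain branching probabilities, which are cumulative incidences at $t=\infty$. Second, even a bounded waiting time involves weights at unbounded calendar times, where risk sets become empty. Whole-line theory is available under independent censoring (e.g., Gill, 1983; Ying, 1989; Stute and Wang, 1993; Stute, 1995). With time-dependent covariates, the results known to us keep the censoring survival function away from zero (e.g., van der Laan et al., 2002; Maltzahn et al., 2026). For weights estimated by additive regression, Ryalen et al. (2019) assume a bounded time interval, bounded weights and a uniformly invertible design.

In this paper, we remove these restrictions and obtain four results.

(i) The theorem of ZQD is false for a general additive model. After a modification of the weights, it holds on $[0,\infty]$ without its moment condition.

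(ii) Under stage-dependent censoring, the estimators of ZQD themselves satisfy a uniform finite-sample bound with a universal constant.

(iii) These estimators converge weakly on $[0,\infty]$ under a first moment condition on the weights and a condition on sparsely occupied stages.

(iv) No estimator improves the exponents in the finite-sample bound. In particular, moment conditions on the weights alone give no uniform polynomial rate.

Section 2 presents the estimators and the results, and Section 3 gives some remarks. All proofs are in the Supplementary Material at the end of the paper.

## 2 Methods

### 2.1 Notation and definition

Individuals start in stage 0 and move through a finite progressive tree. No Markov or semi-Markov assumption is made. Let $X^*_{ij}$ indicate that individual $i$ ever enters stage $j$. Let $T^*_{ij}$ and $U^*_{ij}$ be the entry and exit times, and let $w_{ij}=U^*_{ij}-T^*_{ij}>0$. Let $T_i^*\le\infty$ be the time of entry into a terminal stage. We omit $i$ for a generic individual.

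For a non-terminal stage $j$ with $\pi_j=\Pr(X_j^*=1)>0$ and a successor $j'$, the targets are
$$S_j(t)=\Pr(w_j>t\mid X_j^*=1),\qquad P_{jj'}(t)=\Pr(w_j\le t,\ X^*_{j'}=1\mid X_j^*=1).$$

The full data $\mathcal X_i$ consist of the path and a measurable covariate process $\mathbf Z_i(t)\in\mathbb R^d$, observed while the individual is at risk. The censoring time is $C_i$, with $C_i=\infty$ for an uncensored individual. Put
$$\lambda_i(t)=I(t\le T_i^*)\boldsymbol\beta(t)^{\mathrm T}\mathbf Z_i(t)\ge0,\qquad \Lambda_i(t)=\int_0^t\lambda_i(s)\,ds,\qquad K_i(t)=e^{-\Lambda_i(t)}.$$
We write $\Lambda_\infty=\Lambda(\infty)$ and $K_\infty=K(\infty)$. Our basic assumption is the censoring model of ZQD together with positivity.

**(A)** *The pairs $(\mathcal X_i,C_i)$ are i.i.d., and $\Pr(C_i>t\mid\mathcal X_i)=K_i(t)>0$ for all finite $t$, almost surely.*

The dimension $d$ may grow with $n$ through the addition of covariates, while the law of the path and of $\lambda$ stays fixed.

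Define
$$Y_i^c(t)=I(t\le C_i\wedge T_i^*),\qquad N_i^c(t)=I(C_i\le t),\qquad M_i^c(t)=N_i^c(t)-\int_0^tY_i^c\lambda_i\,ds.$$
The $M_i^c$ are orthogonal martingales in the filtration generated by all the full data and the censoring history. The true weight is $V_i^0(t)=I(C_i>t)/K_i(t)$. We use $\lesssim$ for an inequality up to a universal constant and $\|\cdot\|$ for the supremum norm. We set $0/0=0$, and a term multiplied by $X^*_{ij}=0$ is zero.

### 2.2 IPCW estimators for censored data

Given estimates $V_i$ of $V_i^0$ that vanish from $C_i$ onwards, let
$$\hat N_{jj'}(t)=\sum_iX^*_{ij}I(w_{ij}\le t,X^*_{ij'}=1)V_i(U^*_{ij}),\qquad \hat Y_j(t)=\sum_iX^*_{ij}I(w_{ij}\ge t)V_i(T^*_{ij}+t).$$
With $d\hat A_{jj'}=d\hat N_{jj'}/\hat Y_j$ and $\hat A_j=\sum_{j'}\hat A_{jj'}$, the estimators are
$$\hat S_j(t)=\prod_{u\le t}\{1-d\hat A_j(u)\},\qquad \hat P_{jj'}(t)=\int_0^t\hat S_j(u-)\,d\hat A_{jj'}(u).\tag{1}$$
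Since censoring times are continuous, taking left limits of the weights almost surely makes no difference. We measure the error by
$$\Delta_n(t)=\sup_{u\le t}\max\{|\hat S_j(u)-S_j(u)|,\ |\hat P_{jj'}(u)-P_{jj'}(u)|\}.$$

Let $\mathbf R=\sum_iY_i^c\mathbf Z_i\mathbf Z_i^{\mathrm T}$, let $\mathbf R^-$ be its Moore–Penrose inverse, and put $H_{il}=Y_i^cY_l^c\mathbf Z_i^{\mathrm T}\mathbf R^-\mathbf Z_l$. At each time, $H$ is the orthogonal projection onto a space that contains the vector $(Y_l^c\lambda_l)_l$. Hence
$$\sum_lH_{il}\lambda_l=Y_i^c\lambda_i,\qquad \sum_{l\ne i}H_{il}^2=H_{ii}(1-H_{ii}),\qquad \sum_iH_{ii}\le d.\tag{2}$$
The weights of ZQD are
$$I(C_i>t)\prod_{l\ne i:\,C_l\le t}\{1-H_{il}(C_l)\}^{-1}.\tag{3}$$

**Proposition 1** *There is a model satisfying (A), with three bounded covariates determined by the current stage, constant $\boldsymbol\beta$, and $K_\infty\ge e^{-2}$, in which $\hat S_j(1)$ based on (3) does not converge in probability to $S_j(1)$.*

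The reason is that fluctuations of the fitted hazard can accumulate, so that a single weight becomes exponentially large. To prevent this, set $\chi_i=I(H_{ii}\le1/2)$ and $a_{ii}=0$, and define
$$a_{il}=\frac{\chi_iH_{il}}{1-H_{ii}}\quad(l\ne i),\qquad W_i(t)=\prod_{l\ne i:\,C_l\le t}\{1+a_{il}(C_l)\},\qquad V_i(t)=I(C_i>t)W_i(t).\tag{4}$$
The ratio $H_{il}/(1-H_{ii})$ is the usual leave-one-out regression coefficient (Cook and Weisberg, 1982). We use (4) from now on.

Suppose that the covariates span the indicators of strata, such as the current stages. In a stratum with $y\ge2$ individuals at risk, $H_{il}=1/y$ and $1+a_{il}=(1-1/y)^{-1}$. When $y=1$, neither formula updates any weight. **Thus (3) and (4) coincide under independent or stage-dependent censoring weights.**

Let $\eta_n=\mathbb E\int_0^\infty H_{11}\lambda_1\,dt$, which is the expected leverage of an individual at its censoring time. Define
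$$R_i(t)=K_i(t\wedge C_i)W_i(t),\qquad \sigma_i=\inf\{t:R_i(t)>2\},\qquad r_i=\sup_{t\le\sigma_i}|R_i(t)-1|.$$
Then $V_i=V_i^0R_i$.

**Lemma 1** *Assume (A). Then $V_i$ is a nonnegative supermartingale, with*
$$dV_i(t)=V_i(t-)\Big\{\sum_la_{il}\,dM_l^c-dM_i^c-(1-\chi_i)\lambda_i\,dt\Big\}.\tag{5}$$
*Moreover, $\mathbb Er_i^2\lesssim\eta_n$, and $\eta_n\to0$ whenever $d/n\to0$.*

**Theorem 1** *Assume (A) and $d/n\to0$.*

*(a) For every finite $t$, $\Delta_n(t)\xrightarrow{P}0$. If the waiting time in stage $j$ is almost surely finite, then $\Delta_n(\infty)\xrightarrow{P}0$.*

*(b) If $\mathbb EK_\infty^{-1}<\infty$, then $\Delta_n(\infty)=O_p\{(\eta_n+n^{-1})^{1/2}\log^2n\}$.*

If $\lambda(t)\le\bar\lambda(t)$ for a deterministic function $\bar\lambda$, then $\eta_n\le(d/n)\int\bar\lambda$, whatever the conditioning of the design.

To prove Theorem 1, we first use the supermartingale property to turn convergence of the weights in probability into convergence in $L_1$. This property extends the known downward bias of Kaplan–Meier integrals (Mauro, 1985; Stute and Wang, 1993). We then apply a form of the Duhamel equation (Andersen et al., 1993). Details are in Web Appendices A–C.

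### 2.3 Rates and weak convergence under stage-dependent censoring

We now add the following assumption.

**(B)** *The covariates span the indicators of an observed, possibly time-varying, stratum $m_i(t)\in\{1,\dots,d\}$, with $d$ fixed. Also, $T^*<\infty$ almost surely, and the waiting time distributions are continuous.*

Stage-dependent censoring is the case in which $m_i(t)$ is the stage occupied just before $t$. Let $p(t,m)=\Pr\{Y^c(t)=1,m(t)=m\}$. For $t\le T^*$, let $p(t)=p(t,m(t))$, the fraction of the population at risk in the individual's own stratum. Define
$$\mu(x)=\mathbb E\int_0^\infty I\{p(t)\le x\}\{1+\Lambda_\infty-\Lambda(t)\}\lambda(t)\,dt,\qquad b_n=\int_0^1\mu\Big(\frac1{nz}\Big)dz.$$
The function $\mu$ measures the censoring hazard incurred in sparsely occupied strata. Put
$$\rho_n=b_n+\inf_{\kappa\ge1}\left[\left\{\frac{\mathbb E\min(K_\infty^{-1},\kappa)}{n}\right\}^{1/2}+\mathbb E(\Lambda_\infty-\log\kappa)_+\right].$$

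**Theorem 2** *Assume (A) and (B). For all $n$ and all $x>0$,*
$$\Pr\{\Delta_n(\infty)>x\}\lesssim\frac{\rho_n}{\pi_jx}.$$
*In particular, suppose that for some $0<\alpha\le1$ and $0<\gamma<1$,*
$$\mathbb EK_\infty^{-\alpha}\le L,\qquad \mu(x)\le Lx^\gamma\quad\text{for all }x>0.\tag{6}$$
*Then $\rho_n\le c(\alpha,\gamma,L)\{n^{-\alpha/(1+\alpha)}+n^{-\gamma}\}$.*

The estimator uses no trimming and no knowledge of $\alpha$ or $\gamma$.

To describe its limit, let $P_{jj'}(u,t)=\{P_{jj'}(t)-P_{jj'}(u)\}_+/S_j(u)$ and
$$g_t(s)=X_j^*I(s\le U_j^*)\big[I(w_j\le t,X_{j'}^*=1)-P_{jj'}\big((s-T_j^*)_+,t\big)\big].$$
For any function $g$ of the full data and of time, let $\bar g(s)$ be $\mathbb E\{g(s)/K(s)\mid Y^c(s)=1,m(s)=m\}$ evaluated at $m=m(s)$. Define
$$\phi_{jj'}(t)=\frac1{\pi_j}\left[X_j^*\{I(w_j\le t,X_{j'}^*=1)-P_{jj'}(t)\}+\int_0^\infty\Big(\bar g_t-\frac{g_t}K\Big)dM^c\right].$$

**Theorem 3** *Assume (A), (B), $\mathbb EK_\infty^{-1}<\infty$, and $\mu(x)=o(x^{1/2})$ as $x\to0$. Then*
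$$\sup_{0\le t\le\infty}\Big|\hat P_{jj'}(t)-P_{jj'}(t)-\frac1n\sum_i\phi_{i,jj'}(t)\Big|=o_p(n^{-1/2}).$$
*The processes $\sqrt n(\hat P_{jj'}-P_{jj'})$ converge weakly in $\ell^\infty[0,\infty]$, jointly over all transitions, to centered Gaussian processes with the covariances of the $\phi_{jj'}$. Summing over $j'$ gives the corresponding statements for $1-\hat S_j$.*

Given the moment condition, a simple sufficient condition for $\mu(x)=o(x^{1/2})$ is
$$\Pr\{C<\infty,\ p(C)\le x\}=O(x).\tag{7}$$
Indeed, by the Cauchy–Schwarz inequality, $\mu(x)^2$ is at most this probability times
$$\mathbb E\int I(p\le x)(1+\Lambda_\infty-\Lambda)^2K^{-1}\lambda\,dt.$$
Without the indicator, this expectation is at most $5\,\mathbb EK_\infty^{-1}$. Since $p>0$ almost everywhere, it tends to zero with $x$.

Condition (7) holds when the hazards and $T^*$ are bounded. It also holds for time-fixed strata, because $p(\cdot,m)$ is then nonincreasing. Under independent censoring, Theorem 3 therefore needs only $\mathbb EK_\infty^{-1}<\infty$. In a two-stage model this is the classical condition of Gill (1983) and Ying (1989).

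For time-varying strata, a condition on $\mu$ cannot be avoided. Consider the six-stage tree of ZQD, which contains the path $0\to1\to3\to5$. Let $\mathcal P(\alpha,\gamma,L)$ be the set of laws with stage-dependent censoring that satisfy (A), (B), (6) and $\pi_3\ge1/2$.

**Theorem 4** *Let $0<\alpha\le1$, $0<\gamma<1$ and $L\ge2$. There is $c>0$ such that, for all large $n$, every estimator $\tilde S$ satisfies*
$$\sup_{\mathcal P(\alpha,\gamma,L)}\Pr\Big[|\tilde S-S_3(1)|\ge c\max\{n^{-\alpha/(1+\alpha)},(n\log n)^{-\gamma}\}\Big]\ge\frac14.$$

Thus the IPCW estimator is minimax rate optimal when $\gamma\ge\alpha/(1+\alpha)$. Otherwise it is optimal up to the factor $(\log n)^\gamma$. The laws giving the second term also satisfy $\mathbb EK_\infty^{-2}\le2$, so the moment condition of ZQD guarantees no polynomial rate.

To prove Theorems 2 and 3, we split each weight into a dominated martingale and a remainder of small total variation. We control the martingale by chaining with adaptive truncation, a technique of Ossiander (1987) that Nishiyama (2000) developed for martingales. A quantile grid then handles the product limit up to $t=\infty$. The second term in Theorem 4 uses moment matching (Lepski et al., 1999; Wu and Yang, 2016). The closest result is that of Zeng et al. (2024) for discrete covariates with many categories; here calendar time supplies the categories. Details are in Web Appendices D–F.

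### 2.4 Extension to quantities conditional on a prior stage visit

Let stage $k$ precede stage $j$. ZQD estimate
$$P_{jj'|k}(t)=P_{jj'}(t)\prod P_{ll'}(\infty),\qquad F_{j|k}(t)=\{1-S_j(t)\}\prod P_{ll'}(\infty)$$
by substituting (1). The products run over the transitions $l\to l'$ on the path from $k$ to $j$.

**Corollary 1** *If $T^*<\infty$ almost surely, Theorems 1–3 hold for $\hat P_{jj'|k}$ and $\hat F_{j|k}$ on $[0,\infty]$. The constant in Theorem 2 then depends on the length of the path, and the influence functions follow from the product rule.*

This follows because all factors lie in $[0,1]$, the theorems cover $t=\infty$, and $\pi_l\ge\pi_j$ along the path.

## 3 Concluding Remarks

In this paper, we have shown that positivity is enough for consistent estimation of stage waiting time quantities under an additive censoring model, provided the weights (4) are used. Under stage-dependent censoring, the accuracy depends both on the size of the true weights and on whether individuals are censored while nearly alone in their stage.

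Some questions remain open. Theorems 2 and 3 concern stratified censoring models; for other additive models we have only Theorem 1. We have not closed the logarithmic gap between Theorems 2 and 4 when $\gamma<\alpha/(1+\alpha)$. We also make no claim about the fractional risk estimator of ZQD.

## Supplementary Material

### Web Appendix A

#### Proof of Proposition 1

Stage 0 leads to stages 1, 2 and 3, and stage 1 leads to the target stage 4. Each of stages 2, 3 and 4 leads to its own terminal stage. Let $\mathbf Z=(1,0,0)$ in stages 0 and 4. Let $\mathbf Z=(1,1,z)$ in stages 1, 2 and 3, with $z=0,1,2$, respectively. Take $\boldsymbol\beta=(0,0,1)$.

For $k\ge3$, divide $I_k=(2^k,2^{k+1}]$ into $2^k$ unit slots. The population consists of the following types.

- With probability $4^{-k}$, an individual is of type $k$. It occupies stage 1 during $I_k$ and then stays in stage 4 for a Uniform$(1,2)$ time.
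- For each slot of $I_k$ and each of stages 2 and 3, with probability $4^{-k}$ an individual occupies that stage during exactly that slot.
- With the remaining probability $1-1/48-1/2=23/48$, an individual occupies stage 1 during $(1,2]$ and then stays in stage 4 for a Uniform$(0,1)$ time.

Then $K_\infty\ge e^{-2}$ and $S_4(1)=1/24$.

Take $n=4^k$. Call a slot of $I_k$ good if it has exactly one individual in stage 2 and exactly one in stage 3. A given slot is good with probability tending to $e^{-2}$, and two given slots are good with probability tending to $e^{-4}$. By Chebyshev's inequality, at least $2^k/8$ slots are good with probability tending to one. With probability tending to $e^{-1}$, there is also exactly one individual $i$ of type $k$. Condition on full data with both properties.

The matrix $H$ has one block for stages 1–3 and another for stages 0 and 4. Hence the product $\hat K_i=\prod_{l\ne i}\{1-H_{il}(C_l)\}$ is a product of independent factors, one for each slot of $I_k$. By (2), $|H_{il}|\le1/2$ for $l\ne i$, and $\sum_{l\ne i}H_{il}\lambda_l=0$ because $\lambda_i=0$. Each factor is therefore positive with mean one, and its square root has mean at most one.

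In a good slot, the first censoring contributes $1-1/3$ or $1+1/6$, according to whether it occurs in stage 2 or stage 3. A second censoring contributes 1. The factor thus has a fixed nondegenerate law, and its square root has mean $\theta<1$. It follows that $\mathbb E\hat K_i^{1/2}\le\theta^{2^k/8}$, so $\hat K_i\le n^{-2}$ with probability tending to one.

On this event, $\hat Y_4\ge n^2$ on $[0,1]$. Only individuals of the last kind leave stage 4 within waiting time 1, and they have weight one. Hence $\hat S_4(1)\ge1-1/n$ with probability tending to at least $e^{-1}$ along $n=4^k$. ∎

The atoms in this example are inessential. One can confine censoring to the middle half of each slot, at twice the rate, and perturb the entry and exit times of stages 1–3 by less than $1/4$.

### Web Appendix B

#### Proof of Lemma 1

By (2),
$$\sum_la_{il}\lambda_l=\chi_iY_i^c\lambda_i,\qquad \sum_la_{il}^2=\frac{\chi_iH_{ii}}{1-H_{ii}}\le1,\qquad \sum_ia_{il}^2\le4H_{ll}.$$
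Thus $|a_{il}|\le1$ and $0\le V_i\le2^{n-1}$. Compensating $dV_i=V_i(t-)(\sum_la_{il}\,dN_l^c-dN_i^c)$ gives (5) and the supermartingale property. Similarly,
$$dR_i=R_i(t-)\Big\{\sum_la_{il}\,dM_l^c-(1-\chi_i)Y_i^c\lambda_i\,dt\Big\}.\tag{A.1}$$

Stop this equation at $\sigma_i$, so that $R_i(t-)\le2$. By exchangeability, the martingale part has second moment at most
$$\frac4n\,\mathbb E\int\sum_l\lambda_l\sum_ia_{il}^2\,dt\le16\eta_n.$$
Since $1-\chi_i\le2H_{ii}$, the absolute drift has mean at most $4\eta_n$. As $r_i\le3$, $r_i^2$ is at most twice the squared maximum of the martingale plus six times the absolute drift. Doob's inequality gives $\mathbb Er_i^2\lesssim\eta_n$.

Finally, $\mathbb EH_{11}(t)\le d/n$ and $H_{11}\le Y_1^c$. For every $h>0$,
$$\mathbb E(H_{11}\lambda_1)\le hd/n+\mathbb E\{Y_1^c\lambda_1I(\lambda_1>h)\}.$$
Since $\int\mathbb E(Y_1^c\lambda_1)\,dt\le1$, the left side tends to zero for almost every $t$. Dominated convergence gives $\eta_n\to0$. ∎

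### Web Appendix C

#### Proof of Theorem 1

Fix $j$ and write $X_i,T_i,U_i,w_i,\pi,S,\hat A$ for $X^*_{ij},T^*_{ij},U^*_{ij},w_{ij},\pi_j,S_j,\hat A_j$. Let $D$ be either $\{j'\}$ or the set of all successors of $j$. A subscript $D$ denotes summation over that set. When $D$ contains all successors, $\hat P_D=1-\hat S$, and we write $\hat G$ for the function $\hat G_D$ below. Put
$$\xi_i(t)=X_iI(w_i\le t,\ \text{next stage in }D),$$
$$\hat G_D(t)=\frac1n\sum_i\xi_i(t)V_i(U_i),\qquad Q(u)=\frac1n\sum_iX_iV_i(T_i+u\wedge w_i).$$
Then $\hat y(u):=\hat Y_j(u)/n=Q(u)-\hat G(u-)$. Also define
$$\hat S(u,t)=\prod_{u<s\le t}\{1-d\hat A(s)\},\qquad \hat P_D(u,t)=\int_{(u,t]}\hat S(u,s-)\,d\hat A_D(s),$$
with $\hat P_D(u,t)=0$ for $u\ge t$.

*Step 1: pathwise identities.* Almost surely, $Q$ does not jump at any $w_i$. The step function $Q-\hat G$ therefore follows the increments of $Q$ and is multiplied by $1-d\hat A$ at the $w_i$. Induction over the jumps gives
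$$Q(t)-\hat G(t)=Q(0)\hat S(t)+\int_{(0,t]}\hat S(u,t)\,dQ(u).\tag{A.2}$$
Integrating the left limits against $d\hat A_D$ gives
$$\hat G_D(t)=Q(0)\hat P_D(t)+\int_{(0,t]}\hat P_D(u,t)\,dQ(u).\tag{A.3}$$

For $u\le t$, we have $\hat P_D(u-,t)=d\hat A_D(u)+\{1-d\hat A(u)\}\hat P_D(u,t)$. Hence the variation of $\hat P_D(\cdot,t)$ on any interval is at most the increment of $\hat A$ on it. Integration by parts yields
$$|\hat G_D(t)-Q(0)\hat P_D(t)|\le\int_0^t|Q(u)-Q(0)|\,d\hat A(u).\tag{A.4}$$
By monotonicity, for $t\ge\tau$,
$$|(\hat P_D-P_D)(t)-(\hat P_D-P_D)(\tau)|\le\max\{\hat S(\tau),S(\tau)\}.\tag{A.5}$$

*Step 2: part (a).* Let $\zeta$ be a finite time determined by $(\mathcal X_1,\mathcal X_2)$ and not depending on $n$. Then $\mathbb EV_1(\zeta)\le1=\mathbb EV_1^0(\zeta)$. Since $\sigma_1<\infty$ implies $r_1\ge1$, Lemma 1 and dominated convergence give
$$\mathbb E|V_1-V_1^0|(\zeta)\le2\mathbb E(V_1^0-V_1)_+(\zeta)\le2\mathbb E\{V_1^0(\zeta)\min(1,r_1)\}\to0.\tag{A.6}$$

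Fix a finite $\tau$ with $\Pr(X=1,w\ge\tau)>0$. By (A.6), exchangeability and the law of large numbers, $Q(0)\to\pi$, $\hat G_D(t)\to\pi P_D(t)$ and $\hat G_D(t-)\to\pi P_D(t-)$ in probability. Monotonicity makes the convergence of $\hat G_D$ uniform on $[0,\tau]$.

Applying the law of large numbers conditionally on $\mathcal X_1$ gives, in the same way, $Q(w_1)\to\pi$ in probability on $\{X_1=1,w_1\le\tau\}$. Therefore,
$$\mathbb E\int_0^\tau\min\{1,|Q-Q(0)|\}\,d\hat G=\mathbb E\big[X_1I(w_1\le\tau)V_1(U_1)\min\{1,|Q(w_1)-Q(0)|\}\big]\to0,\tag{A.7}$$
where (A.6) lets us replace $V_1$ by $V_1^0$ and apply dominated convergence.

Next,
$$\inf_{u\le\tau}\hat y(u)\ge\frac1{2n}\sum_iX_iI(w_i\ge\tau,\ C_i>T_i+\tau,\ r_i\le1/2),$$
and the right side has a positive limit in probability. Also, $|Q(u)-Q(0)|\le\hat y(u)+\hat G(\tau)+Q(0)$ for $u\le\tau$. Hence, uniformly on $[0,\tau]$,
$$|Q-Q(0)|/\hat y\le O_p(1)\min\{1,|Q-Q(0)|\}.$$
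Since $d\hat A=d\hat G/\hat y$, (A.4) and (A.7) give $\Delta_n(\tau)\to0$ in probability.

In all remaining cases of (a), $w$ is almost surely finite. Choose its $(1-\epsilon)$-quantile as $\tau$. Then $\Pr(X=1,w\ge\tau)>0$ and $S(\tau)\le\epsilon$. Apply (A.5) and let $\epsilon\to0$.

*Step 3: part (b).* Doob's inequality gives $\mathbb E\|V_i^0\|^2\le4\mathbb EK_\infty^{-1}$. Thus $\epsilon_n:=\mathbb E(r_i\|V_i^0\|)=O(\eta_n^{1/2})$. Put $V_i^\#=I(\sigma_i<\infty)\sup_{t\ge\sigma_i}V_i(t)$. Then
$$\|V_i-V_i^0\|\le r_i\|V_i^0\|+V_i^\#.$$

On $\{\sigma_i<\infty\}$, we have $V_i(\sigma_i)\le4r_i\|V_i^0\|$. The maximal inequality for nonnegative supermartingales gives $\Pr(V_i^\#>x)\le4\epsilon_n/x$. Also, $\Pr(\sigma_i<\infty)\le\epsilon_n$. Consequently,
$$\Pr(\max_iV_i^\#>n)\le4\epsilon_n\to0,\qquad \mathbb E\min(V_i^\#,n)\le\epsilon_n(1+4\log n).$$
It follows that $n^{-1}\sum_i\|V_i-V_i^0\|=O_p(\eta_n^{1/2}\log n)$.

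With the true weights, the differences between $Q,\hat G_D$ and their uncensored versions are martingales in waiting time, given the full data. Their second moments are at most $\mathbb EK_\infty^{-1}/n$. Doob's inequality and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality now give
$$\|Q-\pi\|+\|\hat G_D-\pi P_D\|=O_p(\eta_n^{1/2}\log n+n^{-1/2}).$$
Let $\tau=\inf\{t:\hat S(t)\le1/n\}\le\infty$. Then $\hat A(\tau)\le1+\log n$. Apply (A.4) up to $\tau$, for both choices of $D$, and (A.5) beyond $\tau$. ∎

### Web Appendix D

#### Proof of Theorem 2

Let $n_i(s)$ be the number of other individuals at risk in stratum $m_i(s)$. Given $\mathcal X_i$, it is Binomial$(n-1,p_i(s))$ and independent of $C_i$. Under (B),
$$a_{il}=Y_i^cY_l^cI(m_l=m_i)/n_i\qquad(l\ne i).$$
The matrix $(a_{il})$ is symmetric and nonnegative, has row sums at most one, and links only individuals with equal hazards.

In this appendix, $R_i$ and $\sigma_i$ are computed as if $C_i=\infty$. This changes nothing up to $C_i$, and makes them independent of $C_i$ given $\mathcal X_i$. Put
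$$\tilde V_i(s)=V_i(s-)Y_i^c(s)I(s\le\sigma_i)\le2Y_i^c(s)/K_i(s).$$
For a measurable function $g(s)=g(\mathcal X,s)$ with $|g|\le1$, define
$$g^\kappa=gI(K^{-1}\le\kappa),\qquad v(g)=\mathbb E\int|g|K^{-1}\lambda\,ds,$$
$$\mathbb M_n(g)=\frac1n\sum_l\int e_l\,dM_l^c,\qquad e_l=\sum_ia_{il}g_i\tilde V_i-g_l\tilde V_l.$$
Note that $v(1^\kappa)=\mathbb E\min(K_\infty^{-1},\kappa)-1$. The properties of $(a_{il})$ imply
$$\sum_le_l^2\lambda_l\le16\sum_i|g_i|Y_i^cK_i^{-2}\lambda_i,\qquad\text{so that}\qquad \mathbb E\,\mathbb M_n(g)^2\le16v(g)/n.\tag{A.8}$$

**Lemma 2** *For $1\le\kappa\le\infty$, there are random signed measures $B_i$ such that, for every $g$,*
$$\frac1n\sum_i\int g_i\,dV_i=\mathbb M_n(g^\kappa)+\frac1n\sum_i\int g_i\,dB_i.$$
*The average $\bar B$ of their total variations satisfies $\mathbb E\bar B\lesssim b_n+\mathbb E(\Lambda_\infty-\log\kappa)_+$.*

*Proof.* By (5), we can take
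$$dB_i=-I(K_i^{-1}\le\kappa)\tilde V_i(1-\chi_i)\lambda_i\,ds+I(s>\sigma_i\text{ or }K_i^{-1}>\kappa)\,dV_i.$$
Let $\Gamma(s)=\int_0^s\min\{1,1/(np)\}\lambda\,du$. By Fubini's theorem,
$$b_n=\mathbb E\Gamma(\infty)+\mathbb E\int\Gamma\lambda\,ds.$$
Since $\Pr(n_i=0\mid\mathcal X_i)\le\min\{1,1/(np_i)\}$, the first part of $B_i$ has mean variation at most $2\mathbb E\Gamma(\infty)$.

The compensator of $|dV_i|$ is at most $2V_i(s-)\lambda_i\,ds$. The region $K_i^{-1}>\kappa$ therefore contributes at most $2\mathbb E(\Lambda_\infty-\log\kappa)_+$.

For the region $s>\sigma_i$, optional stopping, the bound $R_i(\sigma_i)\le4$, and independence from $C_i$ give
$$\mathbb E\{V_i(s-)I(\sigma_i<s)\mid\mathcal X_i\}\le4\mathbb E\{V_i^0(\sigma_i)I(\sigma_i<s)\mid\mathcal X_i\}=4\Pr(\sigma_i<s\mid\mathcal X_i).$$
If $\sigma_i<s$, the martingale part of (A.1), computed with $C_i=\infty$, is at least one at $\sigma_i$. Chebyshev's inequality yields
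$$\Pr(\sigma_i<s\mid\mathcal X_i)\le4\int_0^s\mathbb E\{I(n_i\ge1)/n_i\mid\mathcal X_i\}\lambda_i\,du\le8\Gamma_i(s).$$
Here we used $I(n_i\ge1)/n_i\le2/(n_i+1)$ and $\mathbb E\{(n_i+1)^{-1}\mid\mathcal X_i\}\le1/(np_i)$. This region contributes at most $64\,\mathbb E\int\Gamma\lambda\,ds$. ∎

**Lemma 3** *Let $h_t$, $0\le t\le\infty$, be a nondecreasing family with $0=h_0\le h_t\le1$. Suppose that $t\mapsto v(h_t)$ is continuous and $v=v(h_\infty)<\infty$. Let $\Pi_kt$ be the largest point not exceeding $t$ among the $2^k$ points $\min\{u:v(h_u)=l2^{-k}v\}$, $0\le l<2^k$. Then*
$$\mathbb E\sup_t|\mathbb M_n(h_t)|\lesssim\sqrt{v/n},\qquad \limsup_n\sqrt n\,\mathbb E\sup_t|\mathbb M_n(h_t-h_{\Pi_kt})|\lesssim2^{-k/4}\sqrt v.$$

*Proof.* For $g\ge0$, $\mathbb M_n(g)$ is the difference of
$$\frac1n\sum_i\int g_i\tilde V_i\Big\{\sum_la_{il}\,dN_l^c+(1-\chi_i)\lambda_i\,ds\Big\}\quad\text{and}\quad\frac1n\sum_i\int g_i\tilde V_i\,dN_i^c.$$
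Both terms are nonnegative and increasing in $g$, and they have the same mean. The second is at most $2O_n(g)$, where $O_n(g)=n^{-1}\sum_i\int g_iK_i^{-1}dN_i^c$ has mean $\mathbb E\int g\lambda\,ds$. Consequently, for $0\le g\le f$,
$$|\mathbb M_n(g)|\le|\mathbb M_n(f)|+2O_n(f),\tag{A.9}$$
and the right side has mean at most $6\,\mathbb E\int f\lambda\,ds$. This settles the case $v=0$.

Now suppose that $0\le f\le1$ vanishes where $K^{-1}>\theta$. The jumps of the martingale $n\mathbb M_n(f)$ are at most $2\theta$. By (A.8), its predictable variation is at most 16 times a sum of i.i.d. variables with mean $v(f)$, each bounded by $\theta^2$. The Burkholder–Davis–Gundy inequality, and a direct computation for the i.i.d. sum $O_n$, give
$$\mathbb E\{n\mathbb M_n(f)\}^4+\mathbb E\{nO_n(f)-n\mathbb EO_n(f)\}^4\lesssim n^2v(f)^2+nv(f)\theta^2.\tag{A.10}$$

Put $\theta_k=(nv2^{-k})^{1/2}$ and $E_k=I(K^{-1}\le\theta_k)$. As $E_q=0$ for large $q$, we have the finite decomposition
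$$h_t-h_{\Pi_kt}=(h_t-h_{\Pi_kt})(1-E_k)+\sum_{q\ge k}(h_t-h_{\Pi_qt})(E_q-E_{q+1})+\sum_{q\ge k}(h_{\Pi_{q+1}t}-h_{\Pi_qt})E_{q+1}.$$

At level $q$, the family has $2^q$ consecutive increments $\delta$, the last ending at $h_\infty$. Each has $v(\delta)=v2^{-q}$. By (A.10), the expected maximum of the absolute centered terms associated with $\delta(E_q-E_{q+1})$, or with $\delta E_q$, is at most a constant times
$$2^{q/4}(v2^{-q}/n)^{1/2}=2^{-q/4}\sqrt{v/n}.$$
In addition,
$$\mathbb EO_n\{\delta(E_q-E_{q+1})\}\le v2^{-q}/\theta_{q+1}\lesssim2^{-q/2}\sqrt{v/n}.$$
Apply (A.9) to the first term and the first sum of the decomposition, and add over $q$. We obtain
$$\mathbb E\sup_t|\mathbb M_n(h_t-h_{\Pi_kt})|\lesssim2^{-k/4}\sqrt{v/n}+v\{h_\infty(1-E_k)\}/\theta_k.$$
Taking $k=0$ proves the first claim. For fixed $k$, the last term is $o(n^{-1/2})$ by dominated convergence, which proves the second. ∎

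We apply these lemmas to the nondecreasing families
$$f_t(s)=XI(T<s\le T+t\wedge w),\qquad g_t'(s)=\xi(t)I(s\le U),$$
$$g_t''(s)=XI(s\le U)P_D\big((s-T)_+,t\big).$$
For finite $\kappa$, their truncations satisfy the hypotheses of Lemma 3, by continuity of $S$ and dominated convergence. With $g_t=g_t'-g_t''$, put
$$L_D(t)=\frac1n\sum_i\{\xi_i(t)-X_iP_D(t)\}+\frac1n\sum_i\int g_{t,i}\,dV_i.$$
Since $V_i(0)=1$, we have $L_D(t)=\hat G_D(t)-Q(0)P_D(t)-\int_{(0,t]}P_D(u,t)\,dQ(u)$. Thus (A.3) becomes
$$Q(0)(\hat P_D-P_D)(t)=L_D(t)-\int_{(0,t]}\{\hat P_D(u,t)-P_D(u,t)\}\,dQ(u).\tag{A.11}$$

Let $L_{\rm all}$ denote $L_D$ when $D$ contains all successors. In that case, both $\hat P_D(u,t)$ and $P_D(u,t)$ are monotone in $u$. Integration by parts shows that $\varepsilon=\|\hat S-S\|$ satisfies
$$Q(0)\varepsilon\le\|L_{\rm all}\|+4\|Q-\pi\|.\tag{A.12}$$

For an integer $N\ge2$, choose $0=u_N<\dots<u_1$ with $S(u_l)=l/N$. Define
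$$\omega_l=\sup_{u_l\le u\le u_{l-1}}|\mathbb M_n(f_u^\kappa-f_{u_l}^\kappa)|,\qquad \Omega=\sum_{l=2}^N\frac{\omega_l}l,\qquad \varepsilon_D=\sup_{t\le u_1}|\hat P_D-P_D|(t).$$
Let $v_l=v(f^\kappa_{u_{l-1}}-f^\kappa_{u_l})$, so that $\sum_lv_l\le v(1^\kappa)$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathbb E\Omega\lesssim n^{-1/2}\sum_l\sqrt{v_l}/l\lesssim\{v(1^\kappa)/n\}^{1/2}.\tag{A.13}$$

**Lemma 4** *On the event $\mathcal E=\{\hat S(u_l)\ge l/(2N)\text{ for all }l\}$,*
$$\sup_{t\le u_1}|Q(0)(\hat P_D-P_D)(t)-L_D(t)|\le(12+2N\varepsilon_D+17N\varepsilon)\Omega+\bar B.$$

*Proof.* Fix $t\le u_1$ and put $\psi(u)=\hat P_D(u,t)-P_D(u,t)$, so that $|\psi|\le1$. By Lemma 2, $Q(u)-Q(0)$ equals $\mathbb M_n(f_u^\kappa)$ plus a function of total variation at most $\bar B$. The latter contributes at most $\bar B$ to the integral in (A.11).

For $u_l<t$,
$$S(u_l)\psi(u_l)=(S-\hat S)(u_l)\hat P_D(u_l,t)+(\hat P_D-P_D)(t)-(\hat P_D-P_D)(u_l).$$
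Hence $|\psi(u_l)|\le N(\varepsilon+2\varepsilon_D)/l$.

On $[u_l,u_{l-1}]$, the variation of $P_D(\cdot,t)$ is at most the increment of $-\log S$, which is at most $2/l$. The variation of $\hat P_D(\cdot,t)$ is at most
$$\hat A(u_{l-1})-\hat A(u_l)\le\frac{\hat S(u_l)-\hat S(u_{l-1})}{\hat S(u_{l-1})}\le\frac{4+8N\varepsilon}l.$$
By integration by parts, the integral of $\psi$ against $\mathbb M_n(f_u^\kappa)$ over this interval is at most $\omega_l\{|\psi(u_l)|+2\,\mathrm{variation}(\psi)\}$ in absolute value. Summing over $l$ proves the lemma. ∎

To finish the proof of Theorem 2, take $D=\{j'\}$ and let
$$\Xi=\|L_D\|+\|L_{\rm all}\|+\|Q-\pi\|+\Omega+\bar B.$$
By Lemmas 2 and 3, (A.8), (A.13) and the DKW inequality, a suitable finite $\kappa$ gives $\mathbb E\Xi\lesssim\rho_n$ for every $N$.

Suppose that $\Xi\le\pi/(20N)$. Then $Q(0)\ge\pi/2$, and (A.12) gives $\varepsilon\le1/(2N)$. Hence $\mathcal E$ holds, and Lemma 4 gives
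$$(\pi/2)\varepsilon_D\le21\,\Xi+(\pi/10)\varepsilon_D.$$
Therefore $\varepsilon_D\le3/N$. By (A.5), $\Delta_n(\infty)\le5/N$. For $x\le1$, take $N=\lceil5/x\rceil$ and apply Markov's inequality to $\Xi$. The case $x>1$ is trivial.

Under (6), we have
$$b_n\le\frac{Ln^{-\gamma}}{1-\gamma},\qquad \mathbb E\min(K_\infty^{-1},\kappa)\le L\kappa^{1-\alpha},\qquad \mathbb E(\Lambda_\infty-\log\kappa)_+\le\frac{L\kappa^{-\alpha}}\alpha.$$
Taking $\kappa=n^{1/(1+\alpha)}$ gives the stated rate. ∎

### Web Appendix E

#### Proof of Theorem 3

We use Web Appendix D with $\kappa=\infty$, which is allowed because $v(1)<\infty$. Since $\mu\le\mathbb EK_\infty^{-1}$ and $\mu(x)=o(x^{1/2})$, dominated convergence gives $\sqrt n\,b_n\to0$. Thus $\mathbb E\bar B=o(n^{-1/2})$, and Theorem 2 gives $\Delta_n(\infty)=O_p(n^{-1/2})$. Write $\phi=\phi_{jj'}$ and $D=\{j'\}$.

*Step 1: a fixed integrand.* For $0\le g\le1$, put
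$$e_l^0=\bar g_l-g_l/K_l,\qquad \mathbb M_n^0(g)=\frac1n\sum_l\int e_l^0\,dM_l^c.$$
Then $\mathbb E\,\mathbb M_n^0(g)^2\le v(g)/n$. We claim that
$$n\,\mathbb E\{\mathbb M_n(g)-\mathbb M_n^0(g)\}^2=\mathbb E\int(e_1-e_1^0)^2Y_1^c\lambda_1\,ds\to0.$$

By (A.8) and $v(g-g^\theta)\to0$ as $\theta\to\infty$, we may assume that $g=g^\theta$. The functions $e_1$ and $e_1^0$ are then bounded. For fixed $s$, Lemma 1 shows that $g_i\tilde V_i-g_iY_i^c/K_i\to0$ in $L_1$. The law of large numbers within each stratum with $p(s,m)>0$ gives $e_1(s)\to e_1^0(s)$ in probability on $\{Y_1^c(s)=1\}$. The measure $Y_1^c\lambda_1\,ds\,d\Pr$ is finite, so the claim follows by bounded convergence.

*Step 2: uniformity.* For $h_t=g_t'$ or $g_t''$, the process $\int(\bar h_t-h_t/K)\,dM^c$ is a signed sum of four nonnegative nondecreasing processes in $t$. These are the integrals of $\bar h_t$ and $h_t/K$ against $dN^c$ and $Y^c\lambda\,ds$.

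All four have square-integrable terminal values. For the integrals against $dN^c$, the second moments are at most $v(1)$, because $N^c$ has at most one jump. Each compensator differs from such an integral by a square-integrable martingale.

A nonnegative monotone process with a square-integrable terminal value has $L_2$ bracketing numbers $O(\epsilon^{-2})$. A class with finite bracketing entropy integral is Donsker (Ossiander, 1987). Hence $\{\phi(t):0\le t\le\infty\}$ is Donsker.

Use Step 1 on the finite grids of Lemma 3. Between grid points, use Lemma 3 for $\mathbb M_n$ and asymptotic equicontinuity for $\mathbb M_n^0$. Together with Lemma 2, this gives
$$\Big\|L_D-\frac\pi n\sum_i\phi_i\Big\|=o_p(n^{-1/2}).\tag{A.14}$$

*Step 3: the far tail.* Fix $b>0$ and take $N=\lceil b\sqrt n\rceil$. We show that
$$N\hat S(u_l)\xrightarrow{P}l\quad\text{for each fixed }l.\tag{A.15}$$

At $t=u_l$, the left side of (A.2) is $n^{-1}\sum_iX_iI(w_i>t)V_i(T_i+t)$. Since $\mathbb E\{XI(w>u_l)/K_\infty\}\to0$, Lemma 2 and (A.8) show that it equals $\pi l/N+o_p(n^{-1/2})$.

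Split the integral in (A.2) at a fixed $\tau$ with $S(\tau)>0$. As $\hat S(u,t)$ is monotone in $u$, the integral is bounded in absolute value by
$$2\,\frac{\hat S(u_l)}{\hat S(\tau)}\,\|Q-Q(0)\|+2\sup_{u\ge\tau}|Q(u)-Q(\tau)|.$$
The first term is $o_p(n^{-1/2})$. By Lemmas 2 and 3, the second has mean at most a constant times
$$n^{-1/2}\big[\mathbb E\{XI(w>\tau)/K_\infty\}\big]^{1/2}+o(n^{-1/2}).$$
Letting $S(\tau)\downarrow0$ proves (A.15).

The inequality defining $\mathcal E$ holds automatically for $l\ge2N\varepsilon$, and $N\varepsilon=O_p(1)$. Therefore (A.15) implies $\Pr(\mathcal E)\to1$.

*Step 4: conclusion.* For each fixed $l$, $v_l\le\mathbb E\{XI(w>u_l)/K_\infty\}\to0$. Also, $\sum_{l>l_0}\sqrt{v_l}/l\le\{v(1)/l_0\}^{1/2}$. Hence (A.13) gives $\Omega=o_p(n^{-1/2})$. Lemma 4, (A.14) and $Q(0)\to\pi$ establish the expansion uniformly on $[0,u_1]$.

Beyond $u_1$, (A.5) and (A.15) bound the change in $\hat P_D-P_D$ by $\{1+o_p(1)\}/N$. Dominated convergence gives $\sup_{t\ge u_1}\mathbb E\{\phi(t)-\phi(u_1)\}^2\to0$. By equicontinuity, the change in $n^{-1}\sum_i\phi_i$ is therefore $o_p(n^{-1/2})$. Thus
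$$\sqrt n\,\Big\|\hat P_D-P_D-\frac1n\sum_i\phi_i\Big\|\le\frac1b+o_p(1).$$
Since $b$ is arbitrary, the expansion follows. A finite union of Donsker classes is Donsker, which gives joint weak convergence. ∎

### Web Appendix F

#### Proof of Theorem 4

In both constructions, everyone follows the path $0\to1\to3\to5$, and censoring occurs only in stage 1 after time 2. The waiting time in stage 3 is either *short*, meaning Uniform$(0,1)$, or *long*, meaning Uniform$(1,2)$. Thus $S_3(1)$ is the probability of a long wait. Unless stated otherwise, an individual occupies stage 1 during $(1,2]$ and has a short wait.

*The term $n^{-\alpha/(1+\alpha)}$.* Put
$$\ell=\lceil\log n/(1+\alpha)\rceil,\qquad \epsilon=e^{-\alpha\ell}/4,\qquad h=\ell^{-2/(1-\gamma)}.$$
Let the censoring hazard in stage 1 equal one on $(2,2+\ell]$. A fraction $\epsilon$ of the population occupies stage 1 during this whole interval. For each of its $\ell$ unit subintervals, a further fraction $h$ occupies stage 1 during that subinterval only.

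Then $\mathbb EK_\infty^{-\alpha}\le1+1/4+eh\ell\le2$ for large $n$. Wherever $\lambda>0$, we have $p\ge h/e$. Moreover,
$$\mu(\infty)\le2h\ell+2\epsilon\ell^2=o(h^\gamma).$$
Hence (6) holds for large $n$.

Consider the two laws under which the group of mass $\epsilon$ has short or long waits. The observed samples can be coupled to agree unless a member of this group is uncensored. That event has probability at most $n\epsilon e^{-\ell}\le1/4$. The targets differ by $\epsilon\ge n^{-\alpha/(1+\alpha)}/(4e)$. Under one of the two laws, any estimator therefore errs by at least $\epsilon/2$ with probability at least $3/8$.

*The term $(n\log n)^{-\gamma}$.* Put
$$r=\lceil2\log n\rceil,\qquad q=\frac r{e^2n},\qquad k_0=\frac1{4r^2},\qquad J_n=\Big\lfloor\frac{\gamma^2(qk_0)^\gamma}q\Big\rfloor.$$
Then $J_n\to\infty$, $J_n\le n$, and $J_nq\asymp(n\log n)^{-\gamma}$.

Take $J_n$ disjoint unit slots after time 2. For each slot, a fraction $q$ of the population occupies stage 1 during exactly that slot. In slot $l$, choose the hazard so that $K$ decreases linearly from 1 to a value $k_l\in[k_0,1]$. All members of a slot have the same type of wait.

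Within a slot, $p=qK$. With $z=[\log\{x/(qk_0)\}]_+$, we obtain
$$\mu(x)\le J_nq(z+z^2/2)\le J_nq\gamma^{-2}\{x/(qk_0)\}^\gamma\le x^\gamma.$$
Also, $\mathbb EK_\infty^{-2}\le1+J_nq/k_0^2\to1$. All these laws therefore belong to $\mathcal P(\alpha,\gamma,L)$ for large $n$.

Markov's polynomial inequality states that $\sup_{[0,1]}|f'|\le2r^2\sup_{[0,1]}|f|$ when $f$ has degree at most $r$. It implies $|f(0)|\le2\sup_{[k_0,1]}|f|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[k_0,1]$, of total variation $\nu_0\le2$, such that
$$\int f\,d\nu=f(0)\quad\text{for all polynomials of degree at most }r.\tag{A.16}$$

Draw the $k_l$ independently from $|\nu|/\nu_0$, and fix a Hahn decomposition for $\nu$. Under the first prior, a slot is long exactly when $k_l$ lies in the positive set. Under the second, it is long exactly when $k_l$ lies in the negative set. Taking $f=1$ in (A.16) shows that the two probabilities of a long slot differ by $1/\nu_0\ge1/2$. Since $J_n\to\infty$, the values of $S_3(1)$ under the two priors lie, with probability tending to one, in intervals separated by $J_nq/4$.

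Condition on slot membership, and consider a slot with $u\le r$ members. Suppose that a specified set of $u'\ge1$ members is uncensored. The probabilities of this pattern with a long wait, under the two priors, are
$$\nu_0^{-1}\int k^{u'}(1-k)^{u-u'}\,d\nu^\pm(k).$$
They are equal by (A.16). The same holds with a short wait. If all members are censored, the type is not observed, and the probabilities again agree. Given the pattern and the type, censoring times and waiting times have uniform laws that do not depend on $k_l$.

The two mixture laws therefore agree unless some slot has more than $r$ members. This has probability at most $J_n(enq/r)^r\le1/n$. Under one of the priors, any estimator consequently errs by at least $J_nq/8$ with probability at least $1/2-o(1)$.

For each $n$, use the construction that gives the larger bound. ∎
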